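# Bounded-weight RBM choice models need more than quasi-polynomial size to approximate random utility models in Kullback-Leibler divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Boltzmann machine (RBM) choice model of Osogami and Otsuka represents context effects that no population of utility maximizers can show. We ask whether it also represents, at reasonable size, the populations of utility maximizers themselves. For the Kullback-Leibler (KL) divergence, which maximum likelihood training minimizes, the answer is no. Fix any quasi-polynomial bound on the number of hidden units and on the magnitude of the parameters. We construct a mixture of at most $n$ rankings of $n$ items, and a distribution of choice sets, on which every RBM choice model within that bound has expected divergence $\Omega(\log n/(\log\log n)^{14})$. Uniform guessing never has divergence above $\log n$. The same bound holds for several other neural and context-dependent logit models under analogous restrictions. If such a model keeps its predictions above an inverse quasi-polynomial, then its total variation error is $1-o(1)$ on some choice set. The results are asymptotic and use no complexity assumption.

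## 1 Introduction

There are two common ways to go beyond the multinomial logit model (MLM). The first keeps each person rational and lets preferences vary across the population. This gives the random utility models (RUMs), which are the mixtures of rankings of the items [3]. The second keeps a single logit formula and lets the attractiveness of an item depend on the choice set. The RBM choice model [14] is of the second kind, as are many later neural choice models.

Osogami and Otsuka show that one hidden unit can produce a similarity, attraction, or compromise effect over a wide range of strengths [14]. No RUM produces the attraction effect. It is therefore tempting to regard the RBM choice model as a replacement for RUMs, one that captures rational behavior together with the departures from it. Whether this view is justified depends on how many hidden units the rational behavior needs.

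We show that some rational populations need more than quasi-polynomially many hidden units, unless the parameters are larger than quasi-polynomial. This is our first contribution. We measure the error by the KL divergence, as in the experiments of [14]. With $n$ items, the error of the best RBM choice model within these limits can be $(\log n)^{1-o(1)}$, while $\log n$ is guaranteed by ignoring the data. The bound concerns representation, so neither more data nor better training can avoid it.

Our second contribution identifies the property of the model that is responsible. It is a norm bound shared by networks with one hidden layer, by logit models with context effects of low order, and by networks that pool the choice set into a short integer vector, all with bounded parameters. We also show that, for these models, keeping the predicted probabilities away from zero forces a total variation error close to one on some choice set. Section 2 defines the norm, and Section 3 states the theorems.

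Our third contribution is the construction, given in Section 4. It uses the observation that a person with a fixed ranking can read bits from the choice set without her choice revealing which bits she has read. With this device we build a population whose choices look much more random to the model than they are. The proofs are in the appendix.

## 2 Choice models and their size

Let $\mathcal I$ be a set of $n$ items. A choice set is a nonempty $\mathcal X\subseteq\mathcal I$. A RUM is given by a random ranking of $\mathcal I$, and $p(A|\mathcal X)$ is the probability that $A$ is the highest ranked item of $\mathcal X$. We set $p(A|\mathcal X)=0$ for $A\notin\mathcal X$. Logarithms are natural unless a base is shown.

A *logit model* is given by real functions $g_A$ on the subsets of $\mathcal I$. It predicts

$$\hat p(A|\mathcal X)=\frac{\exp g_A(\mathcal X)}{\sum_{B\in\mathcal X}\exp g_B(\mathcal X)},\qquad A\in\mathcal X. \tag{1}$$

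The RBM choice model with $K$ hidden units is the case

$$g_A(\mathcal X)=b_A+\sum_{k=1}^K\log\Big(1+\exp\Big(U_A^k+\sum_{Y\in\mathcal X}T_Y^k\Big)\Big). \tag{2}$$

For a distribution $\mu$ of choice sets, the error of $\hat p$ is

$$\mathrm{KL}_\mu(p\|\hat p)=\mathbb E_{\mathcal X\sim\mu}\sum_{A\in\mathcal X}p(A|\mathcal X)\log\frac{p(A|\mathcal X)}{\hat p(A|\mathcal X)}. \tag{3}$$

This is the expected log-loss of $\hat p$ in excess of that of the true model.

**Definition 1.** *A product test is a function $\mathcal X\mapsto\prod_{Y\in\mathcal X}f(Y)$, where $f:\mathcal I\to\mathbb C$ and $|f|\le1$. For a function $g$ on the subsets of $\mathcal I$, let $\|g\|$ be the infimum of $\sum_i|c_i|$ over the representations of $g$ as a countable linear combination of product tests with coefficients $c_i$. The size of the logit model (1) is $\max_A\|g_A\|$.*

Product tests are closed under multiplication, so $\|gg'\|\le\|g\|\,\|g'\|$. The next lemma relates this size to the usual parameters.

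**Lemma 1.** *Let $K,W\ge1$.*

1. *An RBM choice model with $K$ hidden units and parameters in $[-W,W]$ has size at most $7nKW$.*
2. *Suppose that $g_A$ is computed from the indicator vector of $\mathcal X$ by one hidden layer of $K$ units, with a 1-Lipschitz activation $\sigma$ satisfying $|\sigma(0)|\le1$, and with weights and biases in $[-W,W]$. Then the size is at most $7nKW^2$.*
3. *If $g_A(\mathcal X)=\sum_{\mathcal Y\subseteq\mathcal X,\,|\mathcal Y|\le L}c_{A,\mathcal Y}$ with $|c_{A,\mathcal Y}|\le W$, then the size is at most $W(2n+1)^L$.*
4. *If $g_A(\mathcal X)=F_A(\sum_{Y\in\mathcal X}\varphi_A(Y))$, where $\varphi_A(Y)\in(\mathbb Z\cap[-W,W])^L$ and $F_A$ is any function with $|F_A|\le W$, then the size is at most $W(2nW+1)^L$.*

All four sizes are quasi-polynomial, that is, $\exp((\log n)^{O(1)})$, when $K$ and $W$ are quasi-polynomial and $L$ is polylogarithmic. In the last case, $F_A$ may be a network of any depth.

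## 3 Limits on the flexibility of the RBM choice model

Our main theorem is the following.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $S\ge n\ge n_0$. There are a RUM $p$ on $n$ items and a distribution $\mu$ of choice sets such that every logit model $\hat p$ of size at most $S$ satisfies*

$$\mathrm{KL}_\mu(p\|\hat p)\ \ge\ \frac{c\,\log n}{(\log\log S)^{14}}-1. \tag{4}$$

*The RUM is the uniform mixture of a list of at most $n$ rankings. It satisfies $p(A|\mathcal X)\ge1/n$ whenever $A\in\mathcal X$ and $\mu(\mathcal X)>0$.*

The target thus has a short description. A mixture of $n$ MLMs approximates it arbitrarily well, because each ranking is a limit of MLMs.

To specialize the theorem, let $\mathcal E(n,K,W)$ be the supremum, over RUMs $p$ on $n$ items and distributions $\mu$, of the infimum of (3) over RBM choice models with at most $K$ hidden units and parameters in $[-W,W]$.

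**Corollary 1.** *Let $K,W\ge1$. For each $a\ge1$ there is $c_a>0$ such that, for all large $n$ and all $K,W\le\exp((\log n)^a)$,*

$$\frac{c_a\log n}{(\log\log n)^{14}}\ \le\ \mathcal E(n,K,W)\ \le\ \log n. \tag{5}$$

*Moreover, there is $c'>0$ such that, for all large $n$, $\mathcal E(n,K,W)\le1$ requires*

$$KW\ge\exp\big(\exp(c'(\log n)^{1/14})\big).$$

The upper bound in (5) needs no hidden unit. In the worst case, then, quasi-polynomially many hidden units with quasi-polynomial weights improve on the guarantee of uniform guessing by at most a power of $\log\log n$.

A large KL divergence can be caused by a few predictions that are far too small. The next theorem shows that a model which avoids such predictions misplaces almost all of the demand on some choice set.

**Theorem 2.** *Fix $\eta\in(0,1)$. Let $n$ be large enough in terms of $\eta$, let $S\ge n$ satisfy $\log\log S\le(\log n)^{1/42}$, and let $p,\mu$ be those constructed for Theorem 1. Suppose that a logit model $\hat p$ has size at most $S$ and satisfies $\hat p(A|\mathcal X)\ge1/S$ whenever $A\in\mathcal X$ and $\mu(\mathcal X)>0$. Then some $\mathcal X$ with $\mu(\mathcal X)>0$ has*

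$$\tfrac12\sum_{A\in\mathcal X}\big|p(A|\mathcal X)-\hat p(A|\mathcal X)\big|>1-\eta. \tag{6}$$

It is useful to see what a proof has to overcome. For a fixed ranking $\succ$, the indicator that $A$ is chosen from $\mathcal X$ equals

$$\prod_{Y\in\mathcal X}\mathbf 1[A\succeq Y]-\prod_{Y\in\mathcal X}\mathbf 1[A\succ Y].$$

Hence every RUM satisfies

$$\|p(A|\cdot)\|\le2. \tag{7}$$

The choice probabilities themselves are simple functions. Any difficulty lies in the logarithms of small probabilities, and a moderate mistake on one small probability costs little. We must therefore make many items difficult at once, in choice sets where those items together carry a substantial share of the demand.

## 4 A population with hidden predictability

### 4.1 Witnesses

We will exhibit a second choice rule $q$ that has more entropy than $p$ but that no product test distinguishes from $p$. Let $H$ denote the Shannon entropy.

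**Definition 2.** *An $(n,\Delta,\delta)$-witness consists of a RUM $p$ on $n$ items, uniform on a list of at most $n$ rankings, and a random pair $(\mathcal X,q)$ with finitely many values. Here $\mathcal X$ is a choice set on which $p(\cdot|\mathcal X)$ is positive, and $q$ is a probability vector supported on $\mathcal X$. We require*

$$\mathbb E\,H(q)-\mathbb E\,H(p(\cdot|\mathcal X))\ge\Delta \tag{8}$$

*and, for every item $A$ and function $g$,*

$$\big|\mathbb E[(q(A)-p(A|\mathcal X))\,g(\mathcal X)]\big|\le\delta\|g\|. \tag{9}$$

It suffices to bound the left side of (9) by $\delta$ for product tests.

**Lemma 2.** *Given an $(n,\Delta,\delta)$-witness, let $\mu$ be the law of $\mathcal X$. Every logit model of size at most $S$ has $\mathrm{KL}_\mu(p\|\hat p)\ge\Delta-n\delta S$.*

**Lemma 3.** *An $(n,\Delta,\delta)$-witness yields an $(n^R,R\Delta,R\delta)$-witness for every integer $R\ge1$.*

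**Theorem 3.** *For every large integer $d$ there is an $(n_1,\Delta,2^{-d})$-witness with $\log n_1=O((\log d)^{13})$ and $\Delta=\Omega(1/\log d)$.*

The rest of this section describes the witness of Theorem 3.

### 4.2 Reading a choice set privately

Our items are words of a fixed length. A person specifies, for each prefix, a ranking of the next letter. Comparing two words at the first position where they differ then gives a ranking of the items. Her choice is found letter by letter: she takes the best letter that can be continued to a word in the choice set.

A *reading stage* has parameters $(N,s)$ and occupies $2s$ positions. Its alphabet consists of the *open* letters $v\in\mathbb Z_N$ and the *closed* letters $(u,a)\in\mathbb Z_N\times\{0,1\}$. A *table* is a tuple $x=(x_1,\dots,x_{2s})$ of functions $x_t:\mathbb Z_N\to\{0,1\}$. At position $t$, the *available* letters are all of the open letters and the closed letters $(u,x_t(u))$. A word is available if all of its letters are. It is *balanced* if exactly $s$ of its letters are open.

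A person has an *index* $e\in\mathbb Z_N$ and a *seed* $((u_t,a_t))_{t\le2s}$, which is a word of closed letters. At position $t$ she ranks $(u_t,a_t)$ first and the open letter $u_t+e$ second. She takes the open letter exactly when $x_t(u_t)=1-a_t$.

Let $\alpha$ be balanced, with open letters $v_1,\dots,v_s$ at positions $t_1<\dots<t_s$. Define

$$x^\alpha(e)=\big(x_{t_i}(v_i-e)\big)_{i\le s}\in\{0,1\}^s .$$

For $b\in\{0,1\}^s$, let $\omega(\alpha,e,b)$ be the seed that agrees with $\alpha$ at the closed positions and equals $(v_i-e,1-b_i)$ at position $t_i$. We use four facts.

- **(R1)** For fixed $e$ and $x$, the map from seeds to chosen words is a bijection onto the $(2N)^{2s}$ available words. Indeed, at each position it fixes $(u,x_t(u))$ and sends $(u,1-x_t(u))$ to $u+e$. A fraction $\binom{2s}{s}4^{-s}$ of the available words is balanced.
- **(R2)** A person with index $e$ who chooses a balanced $\alpha$ has the seed $\omega(\alpha,e,x^\alpha(e))$. Thus her seed and $\alpha$ determine $x^\alpha(e)$, and her ranking of later letters may depend on this value.
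- **(R3)** Let $x$ be uniform, conditioned on a balanced $\alpha$ being available. The conditioning involves only the $x_t$ at closed positions. The values $x^\alpha(e)$, $e\in\mathbb Z_N$, list the entries of the other $x_t$. They are therefore independent, uniform, and independent of the $x_t$ at closed positions.
- **(R4)** Let $\alpha$ be balanced and available. For any $b$, a person with index $e$ and seed $\omega(\alpha,e,b)$ chooses either $\alpha$ or an unbalanced word. Indeed, she takes all $s$ closed letters of $\alpha$, and at position $t_i$ she takes either $v_i$ or a further closed letter.

### 4.3 Items and rankings

Given $d$, set

$$\ell=\lceil\log_2(2d^4)\rceil,\quad J=2^\ell,\quad m=J/512,\quad s=3\ell,\quad Q=2^s,\quad r=8\ell+2,$$

$$N=J(2J)^{2r},\qquad M=(2N)^{2s}(2J)^{2r},\qquad k_0=\log_2(Mm).$$

Then $k_0$ is an integer of order $\ell^3$, so $k_0<d$ for large $d$. Identify $\{0,1\}^s$ with the field $\mathbb F$ of order $Q$. As sets, regard $\{1,\dots,m\}\subseteq\mathbb Z_J\subseteq\mathbb F$. Let $\mathcal H$ be the set of polynomials over $\mathbb F$ of degree less than $k_0^4$.

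An item is a word $(\alpha,\beta,\gamma)$. The part $\alpha$ is a word of a reading stage with parameters $(N,s)$. The part $\beta$ is a word of a reading stage with parameters $(J,r)$. The last letter $\gamma$ is either a default letter $\bot$ or a pair $(i,h)\in\{1,\dots,m\}\times\mathcal H$.

A person has four independent uniform attributes: a number $j\in\mathbb Z_J$, a seed for the first stage, a seed $\omega$ for the second stage, and one of two modes. Her index in the second stage is $j$. Her index in the first stage is the pair $(j,\omega)$, under a fixed identification of these $N$ pairs with $\mathbb Z_N$.

After a balanced $\alpha$, let $z\in\mathbb F$ be the value that she has read according to (R2). She ranks the last letter as follows.

- In the *matching mode*, the letters $(i,h)$ with $h(j)=z$ come first, in increasing order of $i$. They are followed by $\bot$.
- In the *baseline mode*, the letters $(i,h)$ with $i=j$, if there are any, come first. They are followed by $\bot$.

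All unspecified comparisons are fixed arbitrarily. This defines a RUM $p$, uniform on a list of $2JM$ rankings.

### 4.4 Choice sets

Take a table $x$ for the first stage and, for every word $\alpha$, a separate table $y_\alpha$ for the second stage. A *node* $\tau=(\alpha,\beta)$ is available if $\alpha$ is available under $x$ and $\beta$ is available under $y_\alpha$. It is *active* if, in addition, both words are balanced. There are always $M$ available nodes and $\kappa M$ active nodes, where

$$\kappa=\binom{2s}{s}\binom{2r}{r}4^{-s-r}\ge\frac1{4r}. \tag{10}$$

The choice set will consist of $(\tau,\bot)$ for each available node, and of $m$ items $(\tau,(i,h_i))$, $i\le m$, for each active node. The polynomials $h_i$ depend on $\tau$.

By (R1), exactly $2J$ of the listed rankings reach each available node, one for each $j$ and each mode. At an active node, those with number $j$ have read the value

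$$z^\tau_j=x^\alpha\big(j,\ \omega(\beta,j,y_\alpha^\beta(j))\big). \tag{11}$$

The choice probabilities at $\tau$ are thus determined by $z^\tau\in\mathbb F^J$ and $h_1,\dots,h_m$. The baseline mode guarantees

$$p\big((\tau,(i,h_i))|\mathcal X\big)\ge\frac1{2JM},\qquad p\big((\tau,\bot)|\mathcal X\big)\ge\frac{J-m}{2JM}. \tag{12}$$

We choose each $h_i$ to agree with $z^\tau$ on a hidden number of points. For $0\le k\le d$, define

$$\nu_k=2^{-k-1}\quad(k\ge1),\qquad \nu_0=1-\sum_{k=1}^{k_0}\nu_k .$$

A *plan* is a tuple $c=(k_i,P_i,h_i)_{i\le m}$ with $0\le k_i\le d$, $P_i\subseteq\mathbb Z_J$, and $h_i\in\mathcal H$. Given $\mathbf k=(k_i)$, let $\pi(\cdot|\mathbf k)$ be the uniform law on tuples $\mathbf P=(P_i)$ of disjoint sets with $|P_i|=k_i^4$. If $\sum_ik_i^4>J$, let it instead make all of the sets empty. The weight of a plan, given $z\in\mathbb F^J$, is

$$w_z(c)=\pi(\mathbf P|\mathbf k)\prod_{i=1}^m\nu_{k_i}\frac{Q^{|P_i|}}{|\mathcal H|}\,\mathbf 1[h_i(j)=z_j\text{ for all }j\in P_i]. \tag{13}$$

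Call $i$ *exceptional* if $k_i>k_0$, and call a plan *ordinary* if it has no exceptional index. A *scene* consists of all of the tables and one plan $c_\tau$ for each active node, with at most one exceptional pair $(\tau,i)$ in total. Its probability is

$$Z^{-1}\,\Pr\nolimits_0(\text{tables})\prod_{\tau\text{ active}}w_{z^\tau}(c_\tau), \tag{14}$$

where $\Pr_0$ is the uniform law on the tables and $Z$ normalizes. The scene determines $\mathcal X$.

Ordinary plans are obtained by interpolation, which leaves the tables uniform. An exceptional index asks for more agreements than interpolation can supply, so it biases the tables. Such indices have so little weight that one per scene suffices. This is why the degree of the polynomials, and hence $\log n_1$, can be polylogarithmic in $d$.

### 4.5 The second choice rule

For $0\le k\le d$, let

$$\psi_k=\frac{\prod_{i=1}^di^4}{\prod_{0\le i\le d,\ i\ne k}(i^4-k^4)} .$$

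**Lemma 4.** *We have $|\psi_k|\le4\cdot2^{-k}$. For every polynomial $P$ of degree less than $d$, we have $\sum_k\psi_kP(k^4)=0$. Finally, $-\sum_k\psi_k\log(1+k^4)\ge1/20$.*

In a scene, put $\rho_{\tau,i}=\psi_{k_i}/\nu_{k_i}$ if three conditions hold: $\tau$ is active, no pair other than $(\tau,i)$ is exceptional, and the plan at $\tau$ has $\sum_{i'\ne i}k_{i'}^4\le J/2$. Otherwise put $\rho_{\tau,i}=0$. Then $|\rho_{\tau,i}|\le8$.

Let $\varepsilon=2^{-15}$. We obtain $q$ from $p(\cdot|\mathcal X)$ by moving the signed mass

$$\frac{\varepsilon\,\rho_{\tau,i}}{2JM} \tag{15}$$

from $(\tau,\bot)$ to $(\tau,(i,h_i))$, for every active $\tau$ and every $i$. By (12), $q$ is a probability vector on $\mathcal X$. Appendix B verifies (8) and (9).

## 5 Related work

The closest work is [14], which defines the RBM choice model and proves that a hidden unit can realize each of three context effects. Those theorems concern a few items at a time. Ours concern all of the substitution patterns of a population at once. We are not aware of an earlier superpolynomial lower bound for approximating RUMs by these models at constant KL error, or at error growing with $n$.

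On the positive side, mixed logit models approximate RUMs [13], and so do neural networks that keep an explicit mixture as their last step [1]. Mixtures of few rankings suffice in total variation [7]. Chang, Narita, and Saito characterize when random-coefficient models can approximate all RUMs [6]. These models average probabilities, whereas (2) adds terms inside the exponent. Theorem 1 shows that the difference can matter greatly.

Logit models with context effects of bounded order are studied in [2, 15, 20]. Wang et al. report that shallow networks fit mixtures of rankings well in cross-entropy, in experiments with tens of items [18]. Our result rules out a general guarantee of this kind for one hidden layer of polynomial width and weights. Xiao and Jia prove a depth separation for circuits of MLMs [19]. It concerns the magnitude of the weights on a three-item task that no RUM solves.

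Exponential lower bounds are known for depth-two threshold circuits with small weights [9], for RBMs with bounded weights as generative models [12], and for sum-pooling networks [21]. Their targets are not choice probabilities of a RUM and are not subject to (7).

Several of our tools come from complexity theory. Lemma 2 is the easy direction of the equivalence between pseudoentropy and hardness in KL divergence, due to Vadhan and Zheng [17]. Lemma 3 is a standard hybrid argument. Estimate (20) is a form of Sherstov's pattern matrix method [16]. The weights $\psi_k$ adapt the dual polynomial for OR of Špalek [11], developed further by Bun and Thaler [4]. We use fourth powers in place of squares to obtain faster decay. Hiding an index by a random shift is familiar from private information retrieval [8]. The new step is to realize these ingredients with fixed rankings, simultaneously for items that carry a substantial share of the demand.

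## 6 Conclusion

The ability to represent irrational choice does not include the ability to represent rational choice compactly. For some populations of $n$ utility maximizers, every logit model of a given quasi-polynomial size has KL error within a power of $\log\log n$ of $\log n$. A model that is meant to contain all RUMs in this sense needs something outside the classes of Lemma 1, such as an explicit mixture.

Our population is artificial, its choice sets are large, and the constants are far from the range of experiments. We have not optimized the exponent 14. The theorems do not cover unrestricted weights, and they do not exclude a small additive error in each separate choice probability. They also do not bound the total variation error of models that violate the floor in Theorem 2.

## References

[1] A. Aouad and A. Désir. Representing random utility choice models with neural networks. arXiv:2207.12877, 2022.

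[2] R. R. Batsell and J. C. Polking. A new class of market share models. *Marketing Science*, 1985.

[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

[4] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov-Bernstein inequalities. *ICALP*, 2013.

[5] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[6] H. Chang, Y. Narita, and K. Saito. Approximating choice data by discrete choice models. arXiv:2205.01882, 2022.

[7] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. *ICML*, 2021.

[8] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 1998.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 1993.

[10] Y. Katznelson. *An Introduction to Harmonic Analysis*. Cambridge University Press, 2004.

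[11] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[12] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

[13] D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

[14] T. Osogami and M. Otsuka. Restricted Boltzmann machines modeling human choice. *NIPS*, 2014.

[15] A. Seshadri, A. Peysakhovich, and J. Ugander. Discovering context effects from raw choice data. *ICML*, 2019.

[16] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

[17] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

[18] H. Wang, Z. Cai, X. Li, and K. Talluri. A neural network based choice model for assortment optimization. arXiv:2308.05617, 2023.

[19] J. Xiao and H. Jia. Consideration circuits: depth separation and universality beyond a single softmax. arXiv:2610.04143, 2026.

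[20] S. Zhang, Z. Wang, R. Gao, and S. Li. DeepHalo: a neural choice model with controllable context effects. arXiv:2601.04616, 2026.

[21] A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. arXiv:2206.01266, 2022.

# Supplementary material

## A Proofs of the lemmas

*Proof of Lemma 1.* Let $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$, and put $B=(n+1)W\ge2$. The input of a hidden unit lies in $[-B,B]$. Extend $\sigma|_{[-B,B]}$ by reflection to a 1-Lipschitz function of period $4B$. Its constant Fourier coefficient has modulus at most $B+1$. By Cauchy-Schwarz and Parseval's identity for the derivative [10], the moduli of the other coefficients sum to at most

$$\frac{2B}{\pi}\Big(\sum_{k\ne0}k^{-2}\Big)^{1/2}=\frac{2B}{\sqrt3}.$$

Each Fourier mode, evaluated at $U+\sum_{Y\in\mathcal X}T_Y$, is a product test times a constant of modulus one. The output of a hidden unit thus has norm at most $3B\le6nW$. This proves parts 1 and 2.

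For part 3, the function $\mathbf 1[Y\notin\mathcal X]$ is a product test. Hence $\mathbf 1[\mathcal Y\subseteq\mathcal X]$ has norm at most $2^{|\mathcal Y|}$, and $\sum_{i\le L}\binom ni2^i\le(2n+1)^L$.

For part 4, expand $F_A$ in the characters of $\mathbb Z_{2n\lfloor W\rfloor+1}^L$. Each character gives a product test, and each coefficient has modulus at most $W$. $\square$

*Proof of Lemma 2.* Nonnegativity of the divergence of $q$ from $\hat p(\cdot|\mathcal X)$ gives $\log\sum_{A\in\mathcal X}e^{g_A}\ge H(q)+\sum_Aq(A)g_A$. Therefore

$$\sum_{A\in\mathcal X}p(A|\mathcal X)\log\frac{p(A|\mathcal X)}{\hat p(A|\mathcal X)}\ge H(q)-H(p(\cdot|\mathcal X))+\sum_{A\in\mathcal I}(q(A)-p(A|\mathcal X))g_A(\mathcal X).$$

Take expectations and apply (8) and (9). $\square$

*Proof of Lemma 3.* The new items are the words $A=(A_1,\dots,A_R)\in\mathcal I^R$. A person draws $R$ independent rankings from the given list and uses the $i$th at position $i$. For every word $w$ of length less than $R$, take an independent copy $(\mathcal X_w,q_w)$ of the given pair. Define

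$$\mathcal X^*=\{A:A_i\in\mathcal X_{A_{<i}}\text{ for all }i\},\qquad q^*(A)=\prod_iq_{A_{<i}}(A_i).$$

The new choice probabilities are $p^*(A|\mathcal X^*)=\prod_ip(A_i|\mathcal X_{A_{<i}})$. Under either rule, the probability of a prefix $w$ is independent of $(\mathcal X_w,q_w)$. The chain rule therefore multiplies both expected entropies by $R$.

Fix $A$ and a product test. Write $q^*(A)-p^*(A|\mathcal X^*)$ as a telescoping sum whose $i$th term has factors from $q$ before position $i$, the difference at position $i$, and factors from $p$ afterwards. In this term, condition on all copies except the one at $w=A_{<i}$. The factors at the other positions become constants in $[0,1]$.

The test becomes a constant of modulus at most one times a product test of $\mathcal X_w$. To see this, group the factors of the words beginning with $w$ according to their next letter. By (9), the term has expectation at most $\delta$ in modulus. There are $R$ terms. $\square$

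*Proof of Lemma 4.* We have $\psi_0=1$. For $k\ge1$, with products over $1\le i\le d$, $i\ne k$,

$$|\psi_k|=\prod\frac{i^2}{|i^2-k^2|}\ \prod\frac{i^2}{i^2+k^2}.$$

The first product equals $2(d!)^2/((d-k)!(d+k)!)\le2$. The second is at most $2^{-(k-1)}$, by its factors with $i<k$. This proves the first claim.

Partial fractions give

$$\sum_{k=0}^d\frac{\psi_k}{u+k^4}=\frac1u\prod_{i=1}^d\Big(1+\frac u{i^4}\Big)^{-1}. \tag{16}$$

The right side is $O(u^{-d-1})$ at infinity. Expanding the left side in powers of $1/u$ proves the second claim. In particular, $\sum_k\psi_k=0$. Integrating (16) over $[1,\infty)$ then gives

$$-\sum_k\psi_k\log(1+k^4)\ge\int_1^2\frac{e^{-u\pi^4/90}}u\,du\ge\tfrac12e^{-\pi^4/45}>\frac1{20}.\qquad\square$$

## B Analysis of the witness

*Proof of Theorem 3.* The number of items is $n_1=(3N)^{2s}(3J)^{2r}(1+mQ^{k_0^4})$. Thus $n_1\ge2JM$ and $\log n_1=O(\ell^{13})$. Every offered item has positive probability, by (R1) and (12). It remains to verify (8) and (9).

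**Step 1: the law of a scene.** The weights (13) can be summed in two ways.

First, a uniform element of $\mathcal H$ has independent uniform values at any $k_0^4$ distinct points. Also, $\sum_{k\le k_0}\nu_k=1$. Hence, for every $z$,

$$\sum_{c\text{ ordinary}}w_z(c)=1. \tag{17}$$

Second, for disjoint sets $P_i$ of any sizes, let $\Lambda_{\mathbf P}$ be the following law of $(\mathbf h,z)$. The $h_i$ are independent and uniform in $\mathcal H$. For $j\in P_i$ we set $z_j=h_i(j)$, and the remaining $z_j$ are independent and uniform. Then

$$Q^{-J}w_z(c)=\Big(\prod_i\nu_{k_i}\Big)\,\pi(\mathbf P|\mathbf k)\,\Lambda_{\mathbf P}(\mathbf h,z). \tag{18}$$

Under $\Pr_0$, conditioned on $\tau$ being active, $z^\tau$ is uniform on $\mathbb F^J$. Indeed, given $y_\alpha$, (11) lists $J$ distinct values of $x^\alpha$, and (R3) applies.

By (17), the scenes without an exceptional pair contribute $1$ to $Z$. By (17) and (18), those whose exceptional pair is $(\tau,i)$ contribute $\Pr_0(\tau\text{ active})\sum_{k>k_0}\nu_k$. Since $\sum_\tau\Pr_0(\tau\text{ active})=\kappa M$,

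$$1\le Z\le1+Mm2^{-k_0}=2 .$$

Fix a node $\tau=(\alpha,\beta)$ with both words balanced, and fix $i$. Call $\mathbf k_{-i}=(k_{i'})_{i'\ne i}$ *admissible* if its entries are at most $k_0$ and $\sum_{i'\ne i}k_{i'}^4\le J/2$. Write $\nu(\mathbf k_{-i})=\prod_{i'\ne i}\nu_{k_{i'}}$. We have $\sum_kk^4\nu_k\le75$ and $75m\le J/4$. By Markov's inequality, the admissible tuples have total weight in $[1/2,1]$.

For an admissible tuple and any $k_i\le d$, the sizes sum to at most $J$, because $d^4\le J/2$. The law of $(P_{i'})_{i'\ne i}$ then does not depend on $k_i$. Given these sets, $P_i$ is a uniform $k_i^4$-element subset of their complement.

**Step 2: product tests do not distinguish $q$ from $p$.** We claim that, for every product test and every function $\varphi$ of the polynomials $\mathbf h$ at $\tau$ with $|\varphi|\le1$,

$$\Big|\mathbb E\Big[\rho_{\tau,i}\,\varphi(\mathbf h)\prod_{Y\in\mathcal X}f(Y)\Big]\Big|\le16\cdot2^{-d}. \tag{19}$$

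This implies (9) with $\delta=2^{-d}$. For the item $(\tau,(i,h))$, use (15) with $\varphi=\mathbf 1[h_i=h]$. For $(\tau,\bot)$, use $\varphi=1$ and sum over $i$. In both cases, $16\varepsilon m/(2JM)\le1$. On all other items, $q$ and $p$ agree.

To prove (19), absorb into $\varphi$ the factors $f(Y)$ of the items at $\tau$. Define

$$G(z)=\sum_{c:\ \mathbf k_{-i}\text{ admissible}}w_z(c)\,\frac{\psi_{k_i}}{\nu_{k_i}}\,\varphi(\mathbf h).$$

Expand $G=\sum_\chi\hat G(\chi)\chi$ in the additive characters of $\mathbb F^J$. These are the functions $\chi(z)=\prod_j\chi_j(z_j)$, with values $\pm1$. Let $|\chi|$ be the number of nontrivial $\chi_j$. By (18),

$$\hat G(\chi)=\sum_{\mathbf k_{-i}\text{ admissible}}\nu(\mathbf k_{-i})\sum_{k_i=0}^d\psi_{k_i}\ \mathbb E_{\mathbf P\sim\pi(\cdot|\mathbf k)}\mathbb E_{\Lambda_{\mathbf P}}[\varphi(\mathbf h)\chi(z)].$$

In particular, $|\hat G(\chi)|\le\sum_k|\psi_k|\le8$.

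Suppose $|\chi|<d$. Fix $\mathbf k_{-i}$, and condition on $(P_{i'})_{i'\ne i}$ and $\mathbf h$, whose joint law does not depend on $k_i$. Let $F$ be the complement of the union of those sets. The conditional mean of $\chi(z)$ depends on $P_i$ only through the indicators $\mathbf 1[j\in P_i]$ with $j\in F$ and $\chi_j$ nontrivial. It is thus a multilinear polynomial of degree less than $d$ in these indicators. A product of $t$ distinct indicators has mean

$$\prod_{u=0}^{t-1}\frac{k_i^4-u}{|F|-u},$$

which is a polynomial of degree $t$ in $k_i^4$. Lemma 4 gives $\hat G(\chi)=0$.

We now treat the rest of the choice set. Whenever $\rho_{\tau,i}\ne0$, all plans at other nodes are ordinary. Sum over those plans in (14). By (17), each other node $\tau'$ contributes a factor of modulus at most one. This factor depends only on whether $\tau'$ is available and, if it is active, on $z^{\tau'}$.

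Work under $\Pr_0$, conditioned on $\tau$ being active. Define

$$a(j,b)=x^\alpha(j,\omega(\beta,j,b))\quad(j\in\mathbb Z_J,\ b\in\{0,1\}^r),\qquad b_j=y_\alpha^\beta(j).$$

Condition on all entries of $x$ that do not occur in $a$, and on all entries of $y_\alpha$ that do not occur in $\mathbf b=(b_j)$. Condition also on $y_{\alpha'}$ for every $\alpha'\ne\alpha$. By (R3), $a$ and $\mathbf b$ remain independent and uniform. By (11), $z_j^\tau=a(j,b_j)$. The other nodes are of two kinds.

- For a node $(\alpha',\beta')$ with $\alpha'\ne\alpha$, the factor depends only on $x$ and $y_{\alpha'}$. It is now a function of $a$ alone.
- For a node $(\alpha,\beta')$ with $\beta'\ne\beta$, availability depends only on $y_\alpha$. If the node is active, its vector $z$ uses the values $x^\alpha(j,\omega')$, where $\omega'$ is the seed that leads index $j$ to the balanced word $\beta'$. By (R4), $\omega'$ is not of the form $\omega(\beta,j,b)$. These values have therefore been fixed, and the factor is a function of $\mathbf b$ alone.

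Since $\Pr_0(\tau\text{ active})/Z\le1$, it suffices to bound $|\mathbb E[f_1(a)f_2(\mathbf b)G(z)]|$, where $|f_1|,|f_2|\le1$ and $z_j=a(j,b_j)$. Let $\mathbf b'$ be an independent copy of $\mathbf b$. Cauchy-Schwarz in $a$ gives

$$\big|\mathbb E[f_1(a)f_2(\mathbf b)\chi(z)]\big|^2\le\mathbb E_{\mathbf b,\mathbf b'}\Big|\mathbb E_a\prod_j\chi_j(a(j,b_j))\,\chi_j(a(j,b'_j))\Big|=2^{-r|\chi|}. \tag{20}$$

The equality holds because the inner mean is one if $b_j=b'_j$ for every nontrivial $\chi_j$, and zero otherwise.

There are at most $(JQ)^t$ characters with $|\chi|=t$, and $2^{r/2}=2JQ$. Hence

$$\big|\mathbb E[f_1(a)f_2(\mathbf b)G(z)]\big|\le8\sum_{t\ge d}(JQ)^t(2JQ)^{-t}=16\cdot2^{-d}.$$

This proves (19).

**Step 3: $q$ has more entropy.** In a fixed scene, abbreviate $p(\cdot|\mathcal X)$ by $p$. The KL divergence is at most the chi-square divergence, so

$$H(q)-H(p)\ge-\sum_{A\in\mathcal X}(q(A)-p(A))\log p(A)-\sum_{A\in\mathcal X}\frac{(q(A)-p(A))^2}{p(A)}. \tag{21}$$

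By (12) and (15), the last sum is at most

$$\kappa M\cdot\frac{64\varepsilon^2}{2JM}\Big(m+\frac{m^2}{J-m}\Big)\le\frac{64\varepsilon^2\kappa m}J. \tag{22}$$

The first term on the right of (21) equals

$$\frac\varepsilon{2JM}\sum_{\tau\text{ active}}\sum_i\rho_{\tau,i}L_{\tau,i},\qquad L_{\tau,i}=\log\frac{p(\tau,\bot)}{p(\tau,(i,h_i))}.$$

Here $L_{\tau,i}$ is a function of $z^\tau$ and $\mathbf h$, and $|L_{\tau,i}|\le\log(2J)$. By Step 1,

$$\mathbb E[\rho_{\tau,i}L_{\tau,i}]=\frac{\Pr_0(\tau\text{ active})}Z\sum_{\mathbf k_{-i}\text{ admissible}}\nu(\mathbf k_{-i})\sum_{k_i=0}^d\psi_{k_i}\,\mathbb E_{\mathbf P}\mathbb E_{\Lambda_{\mathbf P}}L_{\tau,i}. \tag{23}$$

Under $\Lambda_{\mathbf P}$, if $j\notin P_{i'}$, then $h_{i'}(j)$ is uniform and independent of $z_j$. So, except with probability at most $mJ/Q\le1/J$, every $h_{i'}$ agrees with $z$ exactly on $P_{i'}$. In that case $1+k_i^4$ rankings choose $(\tau,(i,h_i))$, and $V-k_i^4$ rankings choose $(\tau,\bot)$, where

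$$V=2J-m-\sum_{i'\ne i}k_{i'}^4\ge J .$$

On this event,

$$L_{\tau,i}=\log V+\log(1-k_i^4/V)-\log(1+k_i^4).$$

The middle term has modulus at most $2k_i^4/J$. Lemma 4 gives $\sum_k\psi_k=0$, $\sum_k|\psi_k|\le8$, and $\sum_k|\psi_k|k^4\le600$. With its last claim, the innermost sum in (23) is therefore at least

$$\frac1{20}-\frac{1200}J-\frac{16\log(2J)}J\ge\frac1{32}$$

for large $d$.

Since $Z\le2$ and the admissible tuples have weight at least $1/2$, (23) is at least $\Pr_0(\tau\text{ active})/128$. Summing over $\tau$ and $i$, the first term on the right of (21) has mean at least $\varepsilon\kappa m/(256J)$. Subtracting (22),

$$\mathbb E[H(q)-H(p)]\ge\frac{\varepsilon\kappa m}J\Big(\frac1{256}-64\varepsilon\Big)=2^{-33}\kappa .$$

By (10), this is $\Omega(1/\log d)$. $\square$

## C Proofs of the main results

*Proof of Theorem 1.* Put $\lambda=\log\log S$, and apply Theorem 3 with $d=\lceil(\log S)^3\rceil$. We obtain a witness with $\log n_1=O(\lambda^{13})$ and $\Delta=\Omega(1/\lambda)$, where $\Delta\le1/2$. Let $R=\lfloor\log n/\log n_1\rfloor$.

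If $R=0$, the right side of (4) is negative for small enough $c$. A single ranking and a singleton choice set then satisfy the theorem.

Otherwise apply Lemma 3, and pad the set of items to size $n$ with items that are never offered. This gives an $(n,R\Delta,R2^{-d})$-witness. For large $n$, we have $nR2^{-d}S\le S^32^{-d}\le1/2$. Lemma 2 yields

$$\mathrm{KL}_\mu(p\|\hat p)\ge R\Delta-\tfrac12\ge\frac{\Delta\log n}{\log n_1}-1,$$

which is (4). Each offered item is chosen by at least one of the at most $n$ listed rankings, so its probability is at least $1/n$. $\square$

*Proof of Corollary 1.* Setting all parameters to zero gives the uniform prediction, whose divergence is at most $\log n$. For the lower bound in (5), use Lemma 1 and Theorem 1 with $S=7n\exp(2(\log n)^a)$.

For the last claim, choose $S$ with $(\log\log S)^{14}=(c/3)\log n$. Then $S\ge n$ for large $n$, and the right side of (4) equals $2$. Thus $\mathcal E(n,K,W)\le1$ requires $7nKW>S$. This gives the claim for any $c'<(c/3)^{1/14}$. $\square$

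*Proof of Theorem 2.* Use the witness from the proof of Theorem 1. Under the assumption on $S$, we have $R=\Omega(\log n/\lambda^{13})$. Write

$$\mathbb E\,H(p(\cdot|\mathcal X))=H_0,\qquad \mathbb E\,H(q)=H_0+\Gamma .$$

Then $\Gamma\ge R\Delta\to\infty$.

Draw $(\mathcal X,q)$, and then draw $A$ from $p(\cdot|\mathcal X)$. In the construction of Lemma 3, each successive letter of $A$ uses a fresh copy of the basic witness. So $-\log p(A|\mathcal X)$ is a sum of $R$ independent, identically distributed nonnegative terms. Each term exceeds $\log n_1+u$ with probability at most $e^{-u}$, and hence has variance $O(\log^2n_1)$. The same holds for $-\log q(A)$ when $A$ is drawn from $q$. By Chebyshev's inequality, each of

$$\Pr_{A\sim p}\big[p(A|\mathcal X)<e^{-H_0-\Gamma/4}\big],\qquad\Pr_{A\sim q}\big[q(A)>e^{-H_0-3\Gamma/4}\big] \tag{24}$$

is $O(R\log^2n_1/\Gamma^2)=O(\lambda^{41}/\log n)=o(1)$.

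Suppose that (6) fails for every $\mathcal X$ in the support of $\mu$. Define three subsets of $\mathcal X$:

$$\mathcal L=\{B:p(B|\mathcal X)<e^{-H_0-\Gamma/4}\},$$

$$\mathcal G=\{B:\hat p(B|\mathcal X)\ge e^{-H_0-\Gamma/2}\},\qquad\mathcal G'=\{B:\hat p(B|\mathcal X)\ge e^{-H_0-\Gamma/2-1}\}.$$

At most $e^{H_0+\Gamma/4}$ items of $\mathcal X$ lie outside $\mathcal L$. Hence

$$\eta\le\sum_{B\in\mathcal X}\min\{p(B|\mathcal X),\hat p(B|\mathcal X)\}\le p(\mathcal G|\mathcal X)+p(\mathcal L|\mathcal X)+e^{-\Gamma/4}.$$

By (24) and Markov's inequality, $p(\mathcal G|\mathcal X)\ge\eta/2$ with probability $1-o(1)$. Also, $|\mathcal G'|\le e^{H_0+\Gamma/2+1}$, so (24) gives $\mathbb E\,q(\mathcal G')=o(1)$.

We turn these two facts into a test that contradicts (9). Choose an integer $k\ge1$, depending only on $\eta$, with $(1-\eta/4)^k\le1/(4(k+1))$. Put $\zeta=1/(2k)$.

Jackson's theorem [5] states that a 1-Lipschitz function on $[-L,L]$ is within $O(L/D)$ of a polynomial of degree $D$. Apply it to a ramp from $\zeta/2$ to $1-\zeta/2$. We obtain a polynomial $P$ of degree $D=O_\eta(\log S)$ such that, on $[-\log S,\log S]$,

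$$0\le P\le1,\qquad P(u)\ge1-\zeta\ \text{ for }u\ge0,\qquad P(u)\le\zeta\ \text{ for }u\le-1 .$$

Since $|P|\le1$ on $[-1,1]$, its Chebyshev coefficients have modulus at most $2$. The moduli of its monomial coefficients therefore sum to $e^{O(D)}$. Define

$$F_A(\mathcal X)=\Big(\sum_{B\in\mathcal I}p(B|\mathcal X)\,P\big(g_A(\mathcal X)-g_B(\mathcal X)\big)\Big)^k .$$

By (7) and submultiplicativity,

$$\|F_A\|\le\big(2n\,e^{O(D)}(2S)^D\big)^k=\exp(O_\eta(\log^2S)).$$

Since $d\ge(\log S)^3$, (9) gives

$$\mathbb E\sum_A\big(p(A|\mathcal X)-q(A)\big)F_A(\mathcal X)=o(1). \tag{25}$$

On the support of $\mu$, the floor on $\hat p$ implies $|g_A-g_B|\le\log S$ for $A,B\in\mathcal X$. In particular, $0\le F_A\le1$ for $A\in\mathcal X$. Draw $A,B_1,\dots,B_k$ independently from $p(\cdot|\mathcal X)$. By symmetry, $g_A\ge\max_ig_{B_i}$ with probability at least $1/(k+1)$. Hence

$$\sum_Ap(A|\mathcal X)F_A(\mathcal X)\ge\frac{(1-\zeta)^k}{k+1}\ge\frac1{2(k+1)} .$$

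On the other hand, if $A\in\mathcal X\setminus\mathcal G'$ and $B\in\mathcal G$, then $g_A-g_B\le-1$. For such $A$, we have $F_A\le(1-p(\mathcal G|\mathcal X)/2)^k$. Therefore

$$\mathbb E\sum_Aq(A)F_A(\mathcal X)\le(1-\eta/4)^k+o(1)\le\frac1{4(k+1)}+o(1).$$

For large $n$, the last two bounds contradict (25). $\square$
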